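# The Minimax Risk Determines the Cost of Matching the Smallest MISE among Arbitrary Density Estimators, in Every Regular Model Bounded Above and Below

Claude

*Autonomous unpublished manuscript*

**Summary.** Suppose that $m$ arbitrary density estimators are computed from one sample of size $n$. We ask how closely another estimator, using no further data, can approach the best of them. Let the density range over any class which is bounded above and away from zero, and whose minimax mean integrated square error $R_n$ satisfies $R_n=O(R_{2n})$ and $nR_n\to\infty$. We prove that the worst-case excess over the smallest mean integrated square error (MISE) has exact order $\min\{R_n,(R_n/n)^{1/2}\log m\}$. The class need have no smoothness, convexity or product structure. Given a rate-optimal pilot estimator, an explicit form of cross-validation has excess $O\{(R_n/n)^{1/2}\log(mn)\}$. The smallest integrated square error (ISE) can be matched to within $o(R_n)$ for the same values of $m$ as the smallest MISE, but the two benchmarks can separate at second order. For two estimators and a class of twice differentiable densities on $[0,1]$, the excess is of order $n^{-9/10}$ for MISE, and lies between orders $n^{-13/15}$ and $n^{-17/20}$ for ISE.

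## 1. Introduction

Let $X=(X_1,\dots,X_n)$ be independent observations with density $f$ on $\mathbb R^p$. For an estimator $g$, write

$$\Delta(g)\equiv\|g-f\|^2=\int(g-f)^2,\qquad M(g)\equiv E\Delta(g)$$

for its ISE and MISE. Hall and Marron [12] studied kernel estimators of a twice differentiable density. They proved that the cross-validatory window and the MISE-optimal window both miss the smallest ISE by an amount of order $n^{-1}$ in probability. They also argued that the smallest ISE is the proper benchmark. For kernel estimators, then, tuning is almost free whichever benchmark is used.

Their proof differentiates an explicit quadratic criterion with respect to the window. It is not available when the competitors are, say, a thresholded series, a fitted mixture and a tree. We ask their two questions for arbitrary estimators. How much must be lost in trying to match the best one? And does it matter whether "best" refers to MISE or to ISE?

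Let $\mathcal F$ be a class of densities. By *candidates* we mean any measurable functions $g_1,\dots,g_m$ of the whole sample, with values in $L^2$. Define

$$\rho_n(m)\equiv\sup_{g_1,\dots,g_m}\ \inf_{\hat f}\ \sup_{f\in\mathcal F}\ \{E\Delta(\hat f)-\min_jE\Delta(g_j)\},$$

$$\hat\rho_n(m)\equiv\sup_{g_1,\dots,g_m}\ \inf_{\hat f}\ \sup_{f\in\mathcal F}\ \{E\Delta(\hat f)-E\min_j\Delta(g_j)\},$$

where $\hat f$ is any estimator based on the same $n$ observations. These are the costs of the MISE and ISE benchmarks. If $R_n\equiv\inf_{\hat f}\sup_{f\in\mathcal F}M(\hat f)$ is the minimax risk, then $\rho_n(m)\le\hat\rho_n(m)\le R_n$.

Our main result is that the first cost depends on the model only through $R_n$. For every class which is bounded above and away from zero, and which satisfies $R_n=O(R_{2n})$ and $nR_n\to\infty$,

$$\rho_n(m)\asymp\min\{R_n,\ (R_n/n)^{1/2}\log m\}.$$

Thus the cost for two candidates is the geometric mean of the minimax risk and the parametric rate $n^{-1}$. The lower bound is not tied to a particular example: the difficult candidates are extracted from the given class, using only its minimax risk.

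In these classes the two benchmarks are equally accessible to first order. Both costs are $o(R_n)$ precisely when $\log m=o\{(nR_n)^{1/2}\}$. At second order they need not agree. For twice differentiable densities on an interval, bounded as above, we prove that $\hat\rho_n(m)/\rho_n(m)\to\infty$ throughout that range of $m$. We do not determine the exact order of $\hat\rho_n(m)$.

We end this section with earlier work. Stone [25] proved first-order optimality of least-squares cross-validation for kernel estimators of any bounded density. The choice between ISE and MISE for window selection was pursued by Hall and Marron [13], Jones [15] and Hall and Johnstone [11].

For candidates which do not depend on the sample, the cost of matching the best is of order $n^{-1}\log m$; see Tsybakov [26], Juditsky, Rigollet and Tsybakov [16] and Bellec [5]. Data splitting, as in Yang [28] and Rigollet and Tsybakov [24], reduces to that case, but the comparison is then with candidates fitted to fewer observations. In Gaussian regression, comparisons with full-sample candidates and leading constant one are known for ordered linear smoothers (Kneip [17]; Bellec and Yang [7]), for projection and affine estimators (Leung and Barron [20]; Bellec [6]; Peng [23]), and for Lipschitz estimators (Bellec and Zhang [8]). Baraud [4] allows arbitrary estimators, with a larger leading constant and additional complexity terms.

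Several of our tools are borrowed. Hiding artificial observations among real ones by shuffling is the "sample amplification" of Axelrod, Garg, Sharan and Valiant [2]. Lemma 3.2 is the one-point case of an argument of Axelrod, Garg, Han, Sharan and Valiant [3]. Our weights are the exponential weights of [16, 28], with the fixed-share step of Herbster and Warmuth [14]. Lemma 3.5 is a local entropy argument of the kind developed by Le Cam [19], Birgé [9] and Yang and Barron [29]. Lemma 3.7 plays the part which the blowing-up lemma of Ahlswede, Gács and Körner [1] plays in coding theory.

## 2. Results

We assume throughout that $f\le B$. Let $\mathcal C$ be the closed convex subset of $L^2$ defined by $0\le g\le B$ and $\int g\le1$. Projection onto $\mathcal C$ does not increase $\Delta$, so we take all candidates to have values in $\mathcal C$. A randomised $\hat f$ may be replaced by its conditional expectation given the sample, without increasing its MISE.

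Our conditions on the model are these:

(2.1) *All members of $\mathcal F$ vanish outside a common set $\Omega$, and satisfy $0<b\le f\le B$ on $\Omega$.*

(2.2) *For some $a$ and all $n$, $R_n\le aR_{2n}$; and $nR_n\to\infty$.*

The symbols $c$ and $C$ denote positive constants depending only on $a$, $b$ and $B$. We derive the theorems in this section, and defer the supporting lemmas to Sect. 3.

We begin with a cross-validation rule, which needs neither (2.1) nor (2.2). A candidate may be defined only for samples of size $n$, so we replace each omitted observation by an artificial one.

Put $n_1=\lfloor n/2\rfloor$ and $q=\lfloor n/4\rfloor$. Let the *pilot* $\tilde f$ be any probability density computed from $X_1,\dots,X_{n_1}$, and set

$$\chi^2\equiv\int(\tilde f-f)^2/f .$$

This is infinite if $\tilde f$ has mass where $f=0$. Draw $Y_1,Y_2,\dots$ independently from $\tilde f$, and let

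$$S_i\equiv\{X_1,\dots,X_{n-i},Y_1,\dots,Y_i\},\qquad0\le i\le q.$$

Each $S_i$ is put in independent, uniformly random order, and all $m$ candidates are then applied to it. Note that $S_0$ is the real sample.

The least-squares score of $g$ at $x$ is $\gamma(g,x)\equiv\|g\|^2-2g(x)$. Fix $0<u\le1$ and put $\lambda=u/(16B)$. To *update* a probability vector $w$ with the pair $(S,x)$, replace $w_j$ by

$$(1-n^{-1})\frac{w_j\exp\{-\lambda\gamma(g_j(S),x)\}}{\sum_iw_i\exp\{-\lambda\gamma(g_i(S),x)\}}+\frac1{mn}.$$

Let $w^{(0)}$ be uniform. Let $w^{(l)}$ result from updating $w^{(0)}$ successively with

$$(S_l,X_{n-l+1}),\ (S_{l-1},X_{n-l+2}),\ \dots,\ (S_1,X_n),$$

and put $\bar w=q^{-1}\sum_{l=0}^{q-1}w^{(l)}$. We may then use the average $\hat f\equiv\sum_j\bar w_jg_j(S_0)$, or the single candidate $\hat g$ obtained by choosing $g_j(S_0)$ with probability $\bar w_j$.

To analyse the rule, fix $j$ and define $A_l\equiv E(-\log w_j^{(l)})$ and

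$$r_l\equiv E\Big[u\Delta\Big\{\sum_iw_i^{(l)}g_i(S_0)\Big\}+(1-u)\sum_iw_i^{(l)}\Delta\{g_i(S_0)\}\Big]-M(g_j).$$

Imagine a further observation $X_{n+1}$, and let $w^{(l)+}$ be the update of $w^{(l)}$ with $(S_0,X_{n+1})$. By Lemma 3.1,

$$E(-\log w_j^{(l)+})\le A_l-\lambda r_l+2n^{-1}.\tag{2.3}$$

We compare $w^{(l)+}$ with the observable vector $w^{(l+1)}$. Given an unordered set $\mathcal K$ of $n-l$ points, and further points $y_1,\dots,y_l,x_0,\dots,x_l$, consider the successive updates with

$$(\mathcal K\cup\{x_0,\dots,x_{t-1},y_1,\dots,y_{l-t}\},\ x_t),\qquad t=0,\dots,l.$$

They produce $w^{(l)+}$ when

$$\mathcal K=\{X_1,\dots,X_{n-l}\},\qquad y_i=Y_i,\qquad x_t=X_{n-l+1+t},$$

and they produce $w^{(l+1)}$ when

$$\mathcal K=\{X_1,\dots,X_{n-l-1},Y_1\},\qquad y_i=Y_{i+1},\qquad x_t=X_{n-l+t}.$$

Condition on $X_1,\dots,X_{n_1}$. In both cases the $x$'s and $y$'s are independent of $\mathcal K$, and they have the same distribution. The only difference is that one of the remaining $n-l-n_1\ge n/4$ points of $\mathcal K$ is artificial in the second case. The logarithms of all weights lie in $[-\log(mn),0]$. Hence Lemma 3.2 and (2.3) give

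$$A_{l+1}\le A_l-\lambda r_l+2n^{-1}+n^{-1/2}E(\chi)\log(mn).$$

Sum over $0\le l<q$, noting that $A_0=\log m$, $A_q\ge0$ and $q\ge n/8$. Convexity of $\Delta$ then yields our first theorem.

**Theorem 2.1.** *Let $n\ge4$ and $f\le B$. For any candidates with values in $\mathcal C$, any pilot, and $0<u\le1$,*

$$uM(\hat f)+(1-u)M(\hat g)\le\min_jM(g_j)+16Bu^{-1}\{n^{-1/2}E(\chi)+8n^{-1}\}\log(mn).$$

From now on assume (2.1) and (2.2), and use the pilot of Lemma 3.3. Theorem 2.1 with $u=1$ gives $\rho_n(m)\le C(R_n/n)^{1/2}\log(mn)$. A non-constructive version of the argument replaces $\log(mn)$ by $\log m$.

Give $f$ a finitely supported prior, and let $J=J(f)$ minimise $M(g_j)$. Put $\bar f=E(f\mid X)$ and $\bar f_J=E(f\mid X,J)$. Since $g_J$ is a function of $(X,J)$,

$$E\Delta(\bar f)-E\Delta(g_J)\le E\Delta(\bar f)-E\Delta(\bar f_J)=E\|\bar f_J-\bar f\|^2 .$$

The functions $\bar f$ and $\bar f_J$ are the conditional densities of $X_{n+1}$ given $X$ and given $(X,J)$. Both are bounded by $B$, so

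$$\|\bar f_J-\bar f\|^2\le4B\int(\bar f_J^{1/2}-\bar f^{1/2})^2\le4B\int\bar f_J\log(\bar f_J/\bar f).$$

Writing $H$ for conditional entropy, we obtain

$$E\Delta(\bar f)-E\Delta(g_J)\le4B\{H(J\mid X)-H(J\mid X,X_{n+1})\}.\tag{2.4}$$

Let $P(j\mid x)$ be the posterior probability of $J=j$ given $n+1$ observations $x$, and put $\ell=-\log P(J\mid X,X_{n+1})$. Then $E(\ell)=H(J\mid X,X_{n+1})$. Also $P(\ell>t)\le me^{-t}$, so that $(E\ell^2)^{1/2}\le\log m+2$.

Form $X'$ by inserting $Y_1$ at a uniformly chosen place after the first $n_1$ entries of $X$. There are $\nu=n+1-n_1$ such places. Given $f$, the likelihood ratio of $X'$ with respect to a real sample of size $n+1$ is

$$W=\nu^{-1}\sum_{i=n_1+1}^{n+1}\tilde f(X_i)/f(X_i),$$

and $E(W-1)^2=E(\chi^2)/\nu$. As $X'$ is a randomised function of $X$,

$$H(J\mid X)\le E\{-\log P(J\mid X')\}=E(\ell W).$$

The right side of (2.4) is therefore at most $4BE\{\ell(W-1)\}\le C(R_n/n)^{1/2}\log m$. This holds for every finitely supported prior, so by Lemma 3.4,

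$$\rho_n(m)\le C(R_n/n)^{1/2}\log m.\tag{2.5}$$

Next we prove the matching lower bound. By Lemma 3.5, for large $n$ there are $\delta\ge cR_n^{1/2}$ and a finite set $\Theta\subset\mathcal F$ whose mutual distances lie in $[\delta,4\delta]$. Take $\alpha=1/512$. Lemma 3.7 provides a prior $\pi$ on $\Theta$, and a number $T\le C\delta n^{1/2}$, with two properties:

(i) every rule for identifying $f$ errs with probability at least $\frac12$;

(ii) $P\{\pi(f\mid X)<e^{-T}\}\le\alpha$.

By (i), every estimator has Bayes risk at least $\delta^2/8$.

Colour the points of $\Theta$ independently and uniformly with $m_1=\lceil e^T/\alpha\rceil$ colours. Let $g_j$ be a point of colour $j$ with greatest posterior probability, or any point of $\Theta$ if that colour is unused. Let $J$ be the colour of $f$.

If $\pi(f\mid X)\ge e^{-T}$, then at most $e^T$ other points are as probable as $f$. The chance that one of them has colour $J$ is at most $\alpha$. Hence for some fixed colouring $P(g_J\ne f)\le2\alpha$, and so

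$$E\Delta(g_J)\le32\alpha\delta^2=\delta^2/16 .$$

We conclude that

$$\rho_n(m_1)\ge\delta^2/16,\qquad\log m_1\le C\delta n^{1/2}.\tag{2.6}$$

To pass to other values of $m$, observe that

$$\rho_n(mm')\le\rho_n(m)+\rho_n(m').$$

Indeed, we may divide $mm'$ candidates into $m'$ groups of size $m$, match the best in each group, and use the $m'$ resulting estimators as new candidates. This is permissible because candidates are arbitrary functions of the full sample. Since $\rho_n$ is nondecreasing, (2.6) implies

$$\rho_n(m)\ge\frac{\rho_n(m_1)}{\lceil\log m_1/\log m\rceil}\ge c\min(\delta^2,\ \delta n^{-1/2}\log m).$$

Combining this with (2.5) and $\rho_n\le R_n$ gives the main theorem. Put

$$\psi_n(m)\equiv\min\{R_n,\ (R_n/n)^{1/2}\log m\}.$$

**Theorem 2.2.** *For every class satisfying (2.1) and (2.2) there is an $n_0$ such that, for all $n\ge n_0$ and all $m\ge2$,*

$$c\,\psi_n(m)\le\rho_n(m)\le C\,\psi_n(m).$$

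We turn to the ISE benchmark. Add the projection of $\tilde f$ onto $\mathcal C$ as a candidate $g_0$, noting that $\Delta(g_0)\le B\chi^2$. Fix $1\le l\le q$, and fit the other candidates once, to $S_l$.

The observations $X_{n-l+1},\dots,X_n$ are independent of these fits. Use them in turn for the updates of Lemma 3.1, with $u=1$ and uniform initial weights. Let $\hat f$ be the mean of the $l$ weighted averages formed just before the updates. Summing the inequality in that lemma, conditionally on the fits, gives

$$M(\hat f)\le E\min_{0\le j\le m}\Delta\{g_j(S_l)\}+16Bl^{-1}\log(m+1).$$

Given $X_1,\dots,X_{n_1}$, the minimum lies in $[0,B\chi^2]$. Pass from $S_l$ to $S_0$ one point at a time, applying Lemma 3.2 at each step. The result is

$$M(\hat f)\le E\min_{1\le j\le m}\Delta(g_j)+Bln^{-1/2}E(\chi^3)+16Bl^{-1}\log(m+1).$$

By Lemma 3.3, $E(\chi^3)\le CR_n^{3/2}$. If $\log m\le(nR_n)^{1/2}$, take

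$$l=\big\lceil(n^{1/2}R_n^{-3/2}\log m)^{1/2}\big\rceil,$$

which tends to infinity and is $o(n)$. Otherwise use $\hat\rho_n\le R_n$.

**Theorem 2.3.** *Under (2.1) and (2.2), for all large $n$ and all $m\ge2$,*

$$c\,\psi_n(m)\le\hat\rho_n(m)\le C\{R_n\psi_n(m)\}^{1/2}.$$

*In particular, each of $\rho_n(m)$ and $\hat\rho_n(m)$ is $o(R_n)$ if and only if $\log m=o\{(nR_n)^{1/2}\}$.*

Finally we show that the two costs can have different orders. Let $\mathcal H$ consist of the twice differentiable densities on $[0,1]$ with $\frac12\le f\le\frac32$ and $|f''|\le1$. It is classical that $R_n\asymp n^{-4/5}$ for this class (see [29]), so (2.1) and (2.2) hold.

We shall construct many independent local problems. Each has a small chance of leaving the truth uncertain but on a short list. The ISE benchmark can exploit whichever problem does so in the sample at hand.

Fix a smooth function $\phi\ne0$ supported in $(0,1)$, with $\phi(1-x)=-\phi(x)$, $|\phi|\le\frac12$ and $|\phi''|\le1$. Put

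$$h=(30n)^{-1/5},\qquad N=\lfloor1/(2h)\rfloor,\qquad\phi_i(x)=h^2\phi(x/h-i+1),\quad1\le i\le N.$$

Then $\tau\equiv\|\phi_i\|^2\asymp n^{-1}$ and $n\tau\le1/30$. For any signs $\theta_i=\pm1$, the function $1+\sum\theta_i\phi_i$ belongs to $\mathcal H$.

Let $\kappa\in(0,1)$ be a small constant, to be chosen below, and let $k\ge0$ be an integer with $k+1\le(\kappa/2)^{3/4}N^{1/2}$. Set

$$L=\lfloor\kappa\{(k+1)N\}^{2/3}\rfloor,\qquad K=\lfloor N/L\rfloor .$$

For large $n$ we have $k+1\le L^{1/2}$ and $K\ge N/(2L)$. Divide the first $KL$ functions $\phi_i$ into $K$ blocks of size $L$, and discard the rest.

Consider one block, observed for the moment through a Poisson process of intensity $nf$. By the Gilbert–Varshamov bound for linear codes [21], for large $L$ there is a subgroup of $\{-1,1\}^L$ with at least $2^{L/8}$ elements, any two of which differ in at least $L/8$ places. Give the sign vector $\theta$ of the block the uniform prior on this subgroup. Let $e^{-Z}$ be the posterior probability of the true $\theta$.

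The Kullback–Leibler divergence of each of these Poisson processes from the one with intensity $n$ is at most $nL\tau$. Hence

$$E(Z)\ge(L/8)\log2-nL\tau\ge L/20 .$$

Reflecting the $i$th subinterval about its midpoint changes the sign of $\theta_i$. The distribution of $Z$ is therefore the same for every $\theta$ in the subgroup, and Lemma 3.6 gives $\operatorname{var}(Z)\le24nL\tau\le L$. Thus $|Z-EZ|\le2L^{1/2}$ with probability at least $\frac34$.

For large $n$ we may now apply Lemma 3.8, with $T=4L^{1/2}$. It provides a prior $\pi'$ on the subgroup under which the event

$$\text{the true }\theta\text{ has posterior probability in }[2^{-k-11},\tfrac12]\tag{2.7}$$

has probability at least $(k+1)/(64L^{1/2})$.

Use $\pi'$ independently in the $K$ blocks. Under Poisson sampling, the chance that (2.7) fails in every block is at most $\exp(-\kappa^{-3/2}/128)$.

A sample of size $n$ is the Poisson process conditioned to have $n$ points. Each block has fixed total mass, so the posterior is given by the same product formula under both schemes. The number of Poisson points in $(\frac12,1]$ has mean $n/2$ and is independent of everything in the blocks. Conditioning therefore multiplies the probability above by at most

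$$\max_iP\{\mathrm{Poisson}(n/2)=i\}\big/P\{\mathrm{Poisson}(n)=n\},$$

which is bounded, by Stirling's formula. Choose $\kappa$ so small that (2.7) holds in some block with probability at least $\frac12$.

Let $\bar f$ be the posterior mean of $f$, and let $\bar\theta$ be the posterior mean of the sign vector of a block. If a value $\theta^*$ has posterior probability at most $\frac12$, then $\langle\theta^*-\bar\theta,\theta^*\rangle\ge L/8$, and so $|\theta^*-\bar\theta|^2\ge L/64$. Hence, when $\theta^*$ is the true value, substituting it for $\bar\theta$ in $\bar f$ lowers the ISE by at least $L\tau/64$.

For $m=2$ take $k=0$ and $g_1=\bar f$. Obtain $g_2$ by making one such substitution, using the first block and value whose posterior probability lies in $[2^{-11},\frac12]$. If there is none, let $g_2=\bar f$. Then

$$E\Delta(\bar f)-E\min_j\Delta(g_j)\ge2^{-12}L\tau/64 .$$

For $m\ge n$ take $k+1=\lfloor\min\{\frac12\log_2m,\ (\kappa/2)^{3/4}N^{1/2}\}\rfloor$. Let the candidates be $\bar f$ and all single substitutions of values with posterior probability at least $2^{-k-11}$. For large $n$ there are at most $1+2^{k+11}K\le m$ of these, and

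$$E\Delta(\bar f)-E\min_j\Delta(g_j)\ge L\tau/128 .$$

No estimator has smaller Bayes risk than $\bar f$, and $L\tau\asymp n^{-13/15}(k+1)^{2/3}$. Together with Theorems 2.2 and 2.3, this proves the following.

**Theorem 2.4.** *For the class $\mathcal H$, all large $n$, and all $m\ge2$ with $\log m\le n^{1/10}$,*

$$\rho_n(m)\asymp n^{-9/10}\log m,\qquad c\,n^{-13/15}\le\hat\rho_n(m)\le Cn^{-17/20}(\log m)^{1/2}.$$

*If also $m\ge n$, then $\hat\rho_n(m)\ge c\,n^{-13/15}(\log m)^{2/3}$. Consequently $\hat\rho_n(m)/\rho_n(m)\to\infty$ whenever $\log m=o(n^{1/10})$.*

### Remarks

**2.1. Interpretation.** Compare Theorem 2.2 with the rate $n^{-1}\log m$ for non-random candidates. For the MISE benchmark, a sample which has already been used in full is worth, in order, an independent validation sample of size $(n/R_n)^{1/2}$. In $\mathcal H$ this size is $n^{9/10}$. A class satisfying (2.1) with the usual rate $R_n\asymp n^{-2s/(2s+p)}$ has $\rho_n(2)\asymp n^{-(4s+p)/(4s+2p)}$. One with $R_n\asymp n^{-1}\log n$ has $\rho_n(2)\asymp n^{-1}(\log n)^{1/2}$.

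**2.2. An Inequality Without a Model.** Suppose $b\le f\le B$ on a known support $\Omega$, and that the candidates are defined for every sample size. Let $M_n^*$ be their smallest MISE at size $n$. Fit them to $q$ of the first $n_1$ observations, and combine them on the rest of those observations by Lemma 3.1. Take as pilot the projection of the result onto the densities lying between $b$ and $B$ on $\Omega$. Then $E(\chi^2)\le C(M_q^*+n^{-1}\log m)$, and Theorem 2.1 gives

$$M(\hat f)\le M_n^*+C(M_q^*/n)^{1/2}\log(mn)+Cn^{-1}\{\log(mn)\}^{3/2}.$$

Apart from the logarithms and the use of $M_q^*$, this has the form of Kneip's inequality [17] for ordered linear smoothers.

**2.3. Adaptation.** Let $\mathcal F_1,\dots,\mathcal F_m$ be arbitrary subclasses of a class satisfying (2.1) and (2.2). Apply Theorem 2.2 with $g_j$ nearly minimax over $\mathcal F_j$. We obtain one estimator whose maximum risk over each $\mathcal F_j$ exceeds the minimax risk of $\mathcal F_j$, at the same sample size, by at most $C\psi_n(m)$.

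**2.4. Boundedness Alone Is Not Enough.** Theorem 2.2 fails for the class of all densities on $\mathbb R$ bounded by one. Take disjoint intervals $I(z,e)$ of length $2^{-n-1}$, for $z\in\mathbb F_2^{n+1}$ and $e\in\mathbb F_2$. Let $f_s$ be the indicator of $\bigcup_zI(z,\langle s,z\rangle)$, and let $s$ be uniform on $\mathbb F_2^{n+1}$.

With probability at least $\frac12$ the $n$ observed values of $z$ are linearly independent. Two values of $s$ then remain, and their densities are at distance one. With conditional probability at least $\frac12$ they have different first coordinates. Taking as candidates the posterior means given each value of that coordinate, we find that $\rho_n(2)\ge1/16$ for every $n$. This class satisfies (2.2), since $1/16\le R_n\le1$.

**2.5. What Is Not Proved.** The candidates in our lower bounds are Bayes rules for specially chosen priors, or modifications of them, and they depend on $n$. Familiar families may be much cheaper, as [12] shows for kernel estimators. Our results concern worst-case expectations, whereas [12] gives limit laws at a fixed density. The exponent of $\hat\rho_n(2)$ for $\mathcal H$ lies between $17/20$ and $13/15$, and we have not been able to close this gap.

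## 3. Lemmas

**Lemma 3.1.** *Let $g_1,\dots,g_m\in\mathcal C$ and a positive probability vector $w$ be fixed, and put $\bar g=\sum w_ig_i$. Let $\xi$ have density $f\le B$. Let $v$ be the probability vector with $v_i$ proportional to $w_i\exp\{-\lambda\gamma(g_i,\xi)\}$, where $\lambda=u/(16B)$ and $0<u\le1$. Then for each $j$,*

$$E(-\log v_j)\le-\log w_j-\lambda\Big\{u\Delta(\bar g)+(1-u)\sum_iw_i\Delta(g_i)-\Delta(g_j)\Big\}.$$

*Proof.* Write $\gamma_i=\gamma(g_i,\xi)\in[-2B,B]$ and $\bar\gamma=\sum w_i\gamma_i$. Since $\lambda|\gamma_i-\bar\gamma|\le1$, and $e^x\le1+x+x^2$ for $|x|\le1$,

$$\log\sum w_ie^{-\lambda\gamma_i}\le-\lambda\bar\gamma+\lambda^2\sum w_i(\gamma_i-\bar\gamma)^2\le-\lambda\bar\gamma+\lambda^2\sum w_i\{\gamma_i-\gamma(\bar g,\xi)\}^2 .$$

Now

$$\gamma_i-\gamma(\bar g,\xi)=\langle g_i-\bar g,g_i+\bar g\rangle-2(g_i-\bar g)(\xi),$$

and each of these two terms has root mean square at most $2B^{1/2}\|g_i-\bar g\|$. The expectation of the term in $\lambda^2$ is therefore at most

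$$\lambda u\sum w_i\|g_i-\bar g\|^2=\lambda u\Big\{\sum w_i\Delta(g_i)-\Delta(\bar g)\Big\}.$$

Finally, $-\log v_j=-\log w_j+\lambda\gamma_j+\log\sum w_ie^{-\lambda\gamma_i}$, and $E(\gamma_i)=\Delta(g_i)-\|f\|^2$. ∎

**Lemma 3.2.** *Fix $\tilde f$ and let $\nu\ge n/4$. Consider a possibly randomised symmetric function of $\nu$ independent observations from $f$, with values in an interval of length $D$. If one observation is drawn from $\tilde f$ instead, its expectation changes by at most $D\chi n^{-1/2}$.*

*Proof.* We may assume that $\chi<\infty$ and, by symmetry, that the altered position is uniformly distributed. The likelihood ratio is then $W=\nu^{-1}\sum\tilde f(x_i)/f(x_i)$, and $E(W-1)^2=\chi^2/\nu$. The total variation distance is $\frac12E|W-1|\le\chi/(2\nu^{1/2})$. ∎

**Lemma 3.3.** *Under (2.1) and (2.2), for $n\ge24$ there is a pilot with $\sup_{f\in\mathcal F}E(\chi^3)\le CR_n^{3/2}$.*

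*Proof.* Take three disjoint subsamples of size $i=\lfloor n_1/3\rfloor\ge n/8$ from the first $n_1$ observations. By (2.2), $R_i\le a^3R_n$. Apply a nearly minimax estimator to each subsample, and move the result to a nearly closest point of a countable dense subset of $\mathcal F$. This gives three independent estimators with values in $\mathcal F$ and MISE at most $CR_n$.

Let $\tilde f$ be a member of the closest pair among the three, and let $\eta$ be the median of their three distances from $f$. The two most accurate are within $2\eta$ of each other, and every pair contains one of them. Hence $\|\tilde f-f\|\le3\eta$.

By independence, $P(\eta>t)\le3(CR_n/t^2)^2$, so $E(\eta^3)\le CR_n^{3/2}$. It remains to note that $\chi^2\le\Delta(\tilde f)/b$. ∎

**Lemma 3.4.** *Assume (2.1), and let $t$ be a real function on $\mathcal F$. Suppose that every finitely supported prior $\pi$ has Bayes risk at most $\int t\,d\pi$. Then some estimator has $M(\hat f)\le t(f)$ for all $f\in\mathcal F$.*

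*Proof.* The set $\Omega$ has finite measure. Estimators which take values in $\mathcal C$ and vanish off $\Omega$ form a bounded closed convex subset of $L^2(\Omega^n\times\Omega)$. This subset is weakly compact and contains all posterior means. For each $f$ the MISE is convex and norm continuous, so the sets $\{\hat f:M(\hat f)\le t(f)+\varepsilon\}$ are weakly closed.

It suffices to show that, for each $\varepsilon>0$, any finitely many of these sets intersect. If they did not, the separating hyperplane theorem would give a prior on the corresponding densities with Bayes risk at least $\int t\,d\pi+\varepsilon$. ∎

For a finite set $\Theta\subset\mathcal F$, define

$$v(\Theta)\equiv\max_D\min_{f\in\Theta}P_f(D=f),$$

where $D$ ranges over randomised rules based on $n$ observations.

**Lemma 3.5.** *Under (2.1) and (2.2), for all large $n$ there exist $\delta\ge cR_n^{1/2}$ and a finite set $\Theta\subset\mathcal F$, with mutual distances in $[\delta,4\delta]$, such that $v(\Theta)\le\frac12$.*

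*Proof.* Put $\delta_0=\varepsilon R_n^{1/2}$, with $\varepsilon$ to be chosen below, and take $n$ so large that $n\delta_0^2\ge1$. Suppose that no such set exists for any $\delta\ge\delta_0$.

Let $\Theta$ be a finite $\delta$-separated subset of $\mathcal F$ lying in a ball of radius $2\delta$, where $\delta\ge\delta_0$. Kullback–Leibler divergences between its members are at most $16\delta^2/b$. Since $v(\Theta)>\frac12$, Fano's inequality [27] gives

$$\log|\Theta|\le32n\delta^2/b+2\log2\le C_1n\delta^2,\qquad C_1=2+32/b.$$

In particular, the part of $\mathcal F$ in such a ball is covered by at most $\exp(C_1n\delta^2)$ balls of radius $\delta$.

Let $\mathcal N$ be a maximal $\delta_0$-separated subset of $\mathcal F$. By iterating the covering, a ball of radius $2^i\delta_0$ contains at most $\exp(C_1n4^i\delta_0^2)$ points of $\mathcal N$. As $\mathcal F$ is bounded, $\mathcal N$ is finite.

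Now take $2^rn$ observations, and let $g^*$ minimise the average of $\gamma(g,X_i)$ over $g\in\mathcal N$. Choose $g'\in\mathcal N$ within $\delta_0$ of $f$, and suppose $\|g-f\|=t\ge2\delta_0$. The variable $\gamma(g,X_1)-\gamma(g',X_1)$ has mean at least $3t^2/4$ and variance at most $9Bt^2$, and it differs from its mean by at most $4B$. By Bernstein's inequality,

$$P(g^*=g)\le\exp\{-2^rnt^2/(36B)\}.$$

Fix $r$ with $2^r\ge144B(C_1+1)$. Then for $i\ge2$,

$$P(2^{i-1}\delta_0<\|g^*-f\|\le2^i\delta_0)\le\exp(-4^i).$$

It follows that $R_{2^rn}\le5\delta_0^2=5\varepsilon^2R_n$. This contradicts (2.2) if $5\varepsilon^2<a^{-r}$. ∎

**Lemma 3.6.** *Let $\Theta$ be a finite set of functions on a common domain, with values in $[b,B]$, equal integrals, and $L^2$ diameter at most $d$. Let $X$ be either a sample of size $n$ from $f\in\Theta$ (the integrals then being one), or a Poisson process of intensity $nf$. For any prior with $\pi(f)>0$,*

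$$\operatorname{var}_f\{\log\pi(f\mid X)\}\le nBd^2/b^2 .$$

*Proof.* Adding a point $x$ to the data changes $\log\pi(f\mid X)$ by $\log\{f(x)/\bar f(x)\}$, where $\bar f$ is the posterior mean before the addition. Since $\bar f$ lies in the convex hull of $\Theta$,

$$\int f\log^2(f/\bar f)\le Bb^{-2}\|f-\bar f\|^2\le Bd^2/b^2 .$$

For a sample, apply the Efron–Stein inequality $\operatorname{var}(F)\le\sum_iE(F-F_i)^2$, where $F_i$ is computed without $X_i$ [10]. For a Poisson process, apply the Poincaré inequality [18, Theorem 18.7],

$$\operatorname{var}\{F(X)\}\le n\int E\{F(X\cup\{x\})-F(X)\}^2f(x)\,dx.\qquad∎$$

**Lemma 3.7.** *Let $\Theta$ and $\delta$ be as in Lemma 3.5, and put $V=16nB\delta^2/b^2$. There is a prior $\pi$ on $\Theta$ under which every rule errs with probability at least $\frac12$, and such that for $0<\alpha<1$,*

$$P\{\pi(f\mid X)<e^{-T}\}\le\alpha,\qquad T=\log(12/\alpha)+(6V)^{1/2}+(2V/\alpha)^{1/2}.$$

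*Proof.* Let $\Theta'\subset\Theta$ be minimal subject to $v(\Theta')\le\frac12$. It has at least two points, and deleting one leaves a set with value $v'>\frac12$. Consider the rule $D$ which names the deleted point with probability $v'/(1+v')$, and otherwise follows an optimal rule for the remaining points. It satisfies $P_f(D=f)\ge\frac13$ for every $f\in\Theta'$.

By the minimax theorem [22], there is a prior $\pi$ on $\Theta'$ under which no rule succeeds with probability greater than $\frac12$.

Put $\beta=\alpha/12$. Conditioning on $X$ and $D$,

$$P\{D=f,\ \pi(f\mid X)<\beta\}=E\big[\pi(D\mid X)\,1\{\pi(D\mid X)<\beta\}\big]\le\beta .$$

Thus, outside a set of densities with prior probability at most $6\beta$, the event on the left has $P_f$-probability at most $\frac16$. For each remaining $f$, the variable $Z=-\log\pi(f\mid X)$ satisfies

$$P_f\{Z\le\log(1/\beta)\}\ge\tfrac16 .$$

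Its variance is at most $V$, by Lemma 3.6. Chebyshev's inequality gives first $E_f(Z)\le\log(1/\beta)+(6V)^{1/2}$, and then $P_f(Z>T)\le\alpha/2$. Since $6\beta=\alpha/2$, the result follows. ∎

**Lemma 3.8.** *Let $\theta$ have a prior on a finite set, and let $w$ be the posterior probability of the true value given data $X$. Let $k\ge0$ be an integer and $T\ge k+1$. Suppose that, with probability at least $\frac34$, $-\log w$ lies in a fixed interval of length $T$ contained in $[(k+7)\log2,\infty)$. Then there is a prior on the same set under which the true value has posterior probability in $[2^{-k-11},\frac12]$ with probability at least $(k+1)/(16T)$.*

*Proof.* Given $X$, the true value is a draw from the posterior. Hence, with probability at least $\frac78$, the points with posterior probability at most $w$ have total posterior probability at least $\frac18$. Let $G$ be the intersection of this event with the one in the hypothesis, so that $P(G)\ge\frac58$. On $G$ we have $w\le1/128$, and so those points other than $\theta$ carry posterior probability at least $1/16$.

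Attach an independent sequence of fair bits to each point. Let $w_i$ be the posterior probability of $\theta$ when the prior is conditioned to the points which share their first $i$ bits with $\theta$. Then $w_i=1/(1+O_i)$, where

$$O_i=\sum_{\theta'\ne\theta}\frac{\pi(\theta'\mid X)}{w}\,1\{\theta'\text{ shares its first }i\text{ bits with }\theta\}.$$

Given $(\theta,X)$, the indicators are independent with mean $2^{-i}$. Also $O_i$ is nonincreasing in $i$.

Fix $(\theta,X)\in G$, and define the integer $i^*$ by $64\le2^{-i^*}/w<128$. The hypothesis implies that $i^*>k$.

The terms of $O_{i^*}$ with coefficient at most one have a sum with mean $\mu\ge4$ and variance at most $\mu$. By Chebyshev's inequality, $O_{i^*}<1$ with probability at most $\mu/(\mu-1)^2\le\frac49$. For $i^*-k\le i\le i^*$, Markov's inequality shows that $O_i>1280\cdot2^k$ with probability at most $\frac1{10}$. For each of these $k+1$ values of $i$, therefore,

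$$P(2^{-k-11}\le w_i\le\tfrac12\mid\theta,X)\ge\tfrac25 .$$

As $(\theta,X)$ ranges over $G$, at most $T/\log2+k+2\le4T$ values of $i$ arise. The unconditional probabilities, summed over those values, total at least $(k+1)/4$. Hence some fixed $i$ has

$$P(2^{-k-11}\le w_i\le\tfrac12)\ge(k+1)/(16T).$$

Condition on all the bit sequences and on the first $i$ bits of $\theta$. For at least one outcome the same bound holds, and the corresponding conditional prior is the one required. ∎
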